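\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Fil}{\mathbb{F}}
\newcommand{\Gil}{\mathbb{G}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\seq}[1]{\langle #1\rangle}

\title{Sharp H\"older thresholds for the LP formulation of strong control problems for jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

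\begin{document}
\maketitle

\begin{abstract}
We determine the H\"older regularity needed for the occupation-measure linear program to give the value of a discounted control problem in which state and control are adapted to the driving noise. The data are bounded and uniformly continuous, the jumps are square integrable, and the controller may add any drift of size at most $r$. Suppose that the diffusion coefficient has H\"older exponent above $1/2$, and that the jump coefficient, for jumps of index $\beta\in(1,2)$, has exponent above $1-1/\beta$. Then the two values agree for all but countably many $r>0$, and for all $r>0$ under uniform ellipticity. At each critical exponent there is a uniformly elliptic example with a gap for every $r$. For $r=0$ a gap can occur at any exponent below one. The same arguments show that a uniformly elliptic diffusion, with bounded uniformly continuous drift and bounded $\alpha$-H\"older diffusion coefficient, generates a Brownian filtration if $\alpha>1/2$. This can fail in the plane for $\alpha=1/2$, and on the line for every $\alpha<1/2$.
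\end{abstract}

\section{Introduction}

This paper concerns the linear programming (LP) approach to the control of jump-diffusions whose coefficients are not Lipschitz. In this approach a controlled process is replaced by its occupation measure, and the state equation by a linear constraint that involves only the generator. The strong formulation of the control problem asks for more, since state and control must be functionals of a given noise. We ask how regular the coefficients must be for the value $V$ of this problem to equal the value $\rho$ of the linear program.

Fleming and Vermes \cite{fv}, Bhatt and Borkar \cite{bb} and Kurtz and Stockbridge \cite{kst} identified $\rho$ with the value of the weak relaxed problem, in which the probability space is part of the control. Continuity of the coefficients is enough for this. The passage to the strong problem has relied on Lipschitz coefficients or on pathwise uniqueness, see El Karoui et al.\ \cite{enj} and Bahlali et al.\ \cite{bmd}. Buckdahn et al.\ \cite{bgq} proved $V=\rho$ for Lipschitz diffusions by duality, and Serrano \cite{serrano}, whose paper is our starting point, did so for Lipschitz jump-diffusions.

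For H\"older coefficients strong solutions need not exist. On the line, pathwise uniqueness holds at exponent $1/2$ by Yamada and Watanabe \cite{yw}, and Barlow \cite{barlow} showed that it fails below. For symmetric $\beta$-stable noise, $1<\beta<2$, it fails below $1/\beta$, see Bass et al.\ \cite{bbc}. On the other hand, Cox and Robinson \cite{cr} studied a particular problem whose weak and strong values agree although the equation of the weak optimizer has no strong solution.

We show that an arbitrarily small amount of control on the drift, acting in all directions, restores strong solutions when the exponent exceeds $1/2$ for Brownian noise and $1-1/\beta$ for jumps of index $\beta$. This holds in any dimension, for bounded uniformly continuous data with square-integrable jumps. It gives $V=\rho$ for all but countably many bounds on the added drift, and for every positive bound in the uniformly elliptic case (Theorem \ref{main}). At the critical exponents no bound on the drift is large enough (Theorem \ref{sharp}). The exponent $1-1/\beta$ lies below the threshold for pathwise uniqueness on the line. It appears in Li and Mytnik \cite{lm} for scalar equations with one-sided jumps and monotone coefficient.

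Since the linear program sees only the generator, it is also natural to let the controller rotate the Brownian motion. This leads to a problem going back to Stroock and Yor \cite{sy}: when is a filtration generated by some Brownian motion? Known negative examples with the predictable representation property include Walsh's Brownian motion \cite{tsi}, and path-dependent changes of measure \cite{dfst} or of time \cite{es1}. Theorems \ref{filt} and \ref{sharp} show that for uniformly elliptic diffusions the H\"older threshold is again $1/2$. We have not found either half of this statement in the literature.

Several tools are borrowed. The duality argument is a variant of the regularization of Krylov \cite{krylov}, as used in \cite{bgq,serrano}. Pushing one process towards another by a drift is the generalized coupling with which Kulik and Scheutzow \cite{ks} proved weak uniqueness above exponent $1/2$. Coupling by reflection is due to Lindvall and Rogers \cite{lr}, and our test function is of the kind used by Priola and Wang \cite{pw}. Couplings were used to build generating Brownian motions in \cite{es2,emery}. The counterexamples combine Tsirelson's perturbation of the noise \cite{tsi} with the separation of nearby solutions found by Barlow \cite{barlow} and, for infinite-dimensional noise, by Le Jan and Raimond \cite{ljr}. See also Larsen \cite{larsen} on pairs of solutions of scalar H\"older equations. We claim no priority for the mere failure of strong existence in these examples.

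Section 2 sets up the two problems and states the results. Section 3 identifies $\rho$ with the least cost of approximate solutions. Section 4 turns approximate solutions into exact ones and proves Theorems \ref{main} and \ref{filt}. Section 5 contains the counterexamples.

\section{Strong control problem and LP formulation}

Let $(\Omega,\mathcal F,\Prob)$ carry a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $N(dz,dt)$ with intensity $\nu(dz)\,dt$. Here $\nu$ is a $\sigma$-finite measure, possibly zero, on a Borel subset $E$ of a Euclidean space. We write $\tilde N$ for the compensated measure, and $\Fil=\{\mathcal F_t\}$ for the usual augmentation of the filtration \emph{generated by $W$ and $N$}.

Let $U$ be a compact metric space and $O(d)$ the orthogonal group. A \emph{control} is a predictable process $a=(u,v,R)$ with values in $U\times\R^n\times O(d)$ and with $v$ bounded. For Borel coefficients $b,\sigma,\eta$, the state equation is
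\begin{equation}\label{sde}
dX_t=[b(X_t,u_t)+v_t]\,dt+\sigma(X_t,u_t)R_t\,dW_t+\int_E\eta(X_{t-},u_t,z)\,\tilde N(dz,dt),\qquad X_0=x.
\end{equation}
A \emph{strong solution} is a c\`adl\`ag $\Fil$-adapted solution. Given $c>0$, its cost is
\[
\J(X,a):=\Exp\int_0^\infty e^{-ct}h(X_t,u_t,v_t)\,dt.
\]
Matrices carry the Hilbert--Schmidt norm, and $\Hil:=\R^n\times\R^{n\times d}\times L^2(\nu;\R^n)$. We use the following conditions.
\begin{enumerate}
\item[(A1)] The map $(x,u)\mapsto(b(x,u),\sigma(x,u),\eta(x,u,\cdot))\in\Hil$ is bounded and uniformly continuous. So is $h(x,u,v)$ when $v$ is restricted to any ball.
\item[(A2)] With $\sigma_{xy}:=\sigma(x,u)-\sigma(y,u)$ and $\eta_{xy}:=\eta(x,u,\cdot)-\eta(y,u,\cdot)$,
\[
\frac{|\sigma_{xy}|^2}{|x-y|}+\int_E\Bigl(\frac{|\eta_{xy}|^2}{|x-y|}\wedge|\eta_{xy}|\Bigr)d\nu\longrightarrow0\quad\text{as }|x-y|\to0,\text{ uniformly in }x,y,u.
\]
\item[(A3)] There is $\lambda>0$ with $\sigma\sigma^*\geq\lambda I$.
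\end{enumerate}
The first term in (A2) tends to zero exactly when $|\sigma_{xy}|=o(|x-y|^{1/2})$. For the second, suppose that $|\eta_{xy}(z)|\le\varpi(|x-y|)\bar\eta(z)$. We say that the jumps have \emph{index} $\beta\in(1,2)$ if $\nu(\bar\eta>t)\le Ct^{-\beta}$ for all $t>0$, as for tempered stable noise with $\bar\eta(z)=|z|$. The integral is then at most $C\varpi(|x-y|)^\beta|x-y|^{1-\beta}$, so $\varpi(s)=o(s^{1-1/\beta})$ suffices. If $\bar\eta\in L^1(\nu)$, any modulus of continuity $\varpi$ suffices.

For $r\geq0$ define, with $\inf\emptyset=+\infty$,
\[
V_r(x):=\inf\{\J(X,a):\ |v|\le r,\ R\equiv I,\ X\text{ is a strong solution of \eqref{sde}}\}.
\]
Let $V^\sharp_r(x)$ be the same infimum with $R$ arbitrary. For Lipschitz coefficients, $V_0$ is the value function of \cite{serrano} on the filtration $\Fil$. Unlike \cite{serrano}, we do not require an open-loop control to determine the solution uniquely. Remark \ref{feedback} shows how uniqueness is recovered by feedback.

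Let $\mathcal C^2_b$ denote the functions that are bounded and continuous together with their first two derivatives. For $f\in\mathcal C_b^2$ and $G=(p,\Sigma,H)\in\Hil$ put
\[
\Lambda f(y,G):=\seq{p,Df(y)}+\tfrac12\Tr[\Sigma\Sigma^*D^2f(y)]+\int_E\{f(y+H)-f(y)-\seq{H,Df(y)}\}\,d\nu .
\]
Set $F(y,a):=(b(y,u)+v,\sigma(y,u)R,\eta(y,u,\cdot))$. The generator $L^{u,v}f(y):=\Lambda f(y,F(y,a))$ does not depend on $R$. The primal and dual programs are
\begin{align*}
\rho_r(x)&:=\inf\Bigl\{\int h\,d\mu:\ \int(cf-L^{u,v}f)(y)\,\mu(dy,du,dv)=f(x)\ \text{ for all }f\in\mathcal C^2_b\Bigr\},\\
\rho^*_r(x)&:=\sup\bigl\{f(x):\ f\in\mathcal C_b^2,\ \ cf-L^{u,v}f\le h(\cdot,u,v)\ \text{ for all }u\in U,\ |v|\le r\bigr\},
\end{align*}
where $\mu$ ranges over finite positive measures on $\R^n\times U\times\{|v|\le r\}$. Weak duality and It\^o's formula give
\[
\rho^*_r\le\rho_r\le V_r^\sharp\le V_r .
\]
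Under (A1) the first inequality is an equality, see Lemma \ref{approx}. Our main result concerns the other two.

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}, and let $x\in\R^n$.
\begin{enumerate}
\item[\rm(i)] $V_r(x)\le\rho_{r'}(x)$ whenever $0\le r'<r$. Consequently $V_r(x)=\rho_r(x)$ for all $r>0$ outside a countable set, which may depend on $x$. Moreover $V_r(x)\to\rho_0(x)$ as $r\downarrow0$.
\item[\rm(ii)] If also {\rm(A3)} holds, then $V_r(x)=\rho_r(x)$ for every $r>0$, and $V_r^\sharp(x)=\rho_r(x)$ for every $r\geq0$.
\end{enumerate}
\end{theorem}

For an uncontrolled equation, a rotation recovers the whole filtration.

\begin{theorem}\label{filt}
Assume {\rm(A1)--(A3)}, with coefficients independent of $u$. Let $(X,B,N)$ be any weak solution of
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t+\int_E\eta(X_{t-},z)\,\tilde N(dz,dt),\qquad X_0=x,
\]
and let $\Gil=\{\mathcal G_t\}$ be the usual augmentation of the filtration generated by $X$, $B$ and $N$. There is a $\Gil$-predictable $O(d)$-valued process $R$ such that $N$ and the Brownian motion $\int R\,dB$ generate $\Gil$. In particular, if $\nu=0$ and $d=n$, the natural filtration of $X$ is generated by an $n$-dimensional Brownian motion.
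\end{theorem}

All our counterexamples use the Weierstrass function
\[
g(x):=\sum_{l=1}^n\sum_{j\geq0}2^{-j\alpha}\cos(2^jx_l),\qquad 0<\alpha<1,
\]
which is bounded and $\alpha$-H\"older. Take
\[
U=\{0,1\},\qquad d=n,\qquad b=0,\qquad h=1-u,\qquad\varsigma(x,u):=1+\|g\|_\infty+u\,g(x).
\]

\begin{theorem}\label{sharp}
In each of the following cases {\rm(A1)} and {\rm(A3)} hold, and $\rho_r\equiv0$ for all $r\geq0$.
\begin{enumerate}
\item[\rm(a)] Let $\sigma=\varsigma I$ and $\nu=0$, with either $n=1$ and $\alpha<1/2$, or $n=2$ and $\alpha=1/2$. Then $V_r=V_r^\sharp\equiv1/c$ for all $r\geq0$. The natural filtration of the diffusion $dX=\varsigma(X,1)\,dB$ is not generated by a Brownian motion of any finite dimension.
\item[\rm(b)] Let $n=1$, $\sigma=1$, $\eta(x,u,z)=\varsigma(x,u)z$ and $\nu(dz)=|z|^{-1-\beta}\one_{\{|z|\le1\}}dz$, with $\beta\in(1,2)$ and $\alpha=1-1/\beta$. Then $V_r=V_r^\sharp\equiv1/c$ for all $r\geq0$.
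\item[\rm(c)] Let $n=2$, $\sigma=\varsigma I$ and $\nu=0$, with any $\alpha\in(0,1)$. Then $V_0\equiv1/c$.
\end{enumerate}
\end{theorem}

By (a) and (b), it is not enough for either term in (A2) to stay bounded. By (c), the case $r=0$ cannot be included in the first assertion of Theorem \ref{main}(ii). Remark \ref{except} shows that the countable set in (i) can be nonempty. These statements concern classes of coefficients, and we do not claim that (A2) is necessary for an individual equation.

\section{Approximate solutions and Krylov regularization}

Let $\Q$ be the probability measure $ce^{-ct}dt\otimes\Prob$. For a bounded predictable $\Hil$-valued process $G=(p,\Sigma,H)$ write
\[
\I(G)_t:=\int_0^tp_s\,ds+\int_0^t\Sigma_s\,dW_s+\int_0^t\!\!\int_EH_s(z)\,\tilde N(dz,ds).
\]
Equation \eqref{sde} reads $X=x+\I(F(X_-,a))$.

\begin{definition}
An \emph{approximate solution} is a pair $(G,a)$, with $G$ as above and $a$ a control. Its state is $Y:=x+\I(G)$ and its \emph{residual} is
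\[
\res(G,a):=\int\|G-F(Y,a)\|_\Hil\,d\Q.
\]
An \emph{approximating sequence} is a sequence $(G^k,a^k)$ with $G^k$ and $v^k$ uniformly bounded and with residuals tending to zero.
\end{definition}

For an integer $m\geq1$ put $\bar t:=j/m$ when $j/m<t\le(j+1)/m$. We call $(G,a)$ an \emph{Euler scheme} of mesh $1/m$ if $G_t=F(Y_{\bar t},a_t)$. Whenever $\|G\|\le K$ we have
\begin{equation}\label{incr}
\Exp|\I(G)_t-\I(G)_{\bar t}|^2\le C_K/m.
\end{equation}
Under (A1), the residual of an Euler scheme therefore tends to zero with the mesh, uniformly over controls with a given bound on $v$.

The absence of a duality gap in the next lemma is classical, cf.\ \cite{fv,bb}. We include a proof because we need the approximate solutions to be $\Fil$-adapted.

\begin{lemma}\label{approx}
Assume {\rm(A1)} and let $r\geq0$.
\begin{enumerate}
\item[\rm(i)] Every approximating sequence with $|v^k|\le r$ satisfies $\liminf\J(Y^k,a^k)\geq\rho_r(x)$.
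\item[\rm(ii)] Some approximating sequence with $|v^k|\le r$ and $R^k\equiv I$ satisfies $\limsup\J(Y^k,a^k)\le\rho_r^*(x)$.
\item[\rm(iii)] $\rho_r(x)=\rho_r^*(x)$, and this function of $r$ is nonincreasing and right-continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mu^k$ be the image of $\Q/c$ under $(Y^k,u^k,v^k)$. These measures are tight, because $\Exp|Y^k_t-x|^2\le C(t+t^2)$. For $f\in\mathcal C^2_b$, It\^o's formula gives
\[
\frac1c\int\bigl[cf(Y^k)-\Lambda f(Y^k,G^k)\bigr]\,d\Q=f(x).
\]
The function $\Lambda f$ is continuous, and it is Lipschitz in $G$ on bounded sets, uniformly in $y$. Hence $\int(cf-L^{u,v}f)\,d\mu^k\to f(x)$. Every limit point of $\mu^k$ is thus feasible for the primal program, and (i) follows.

(ii) We let the controller choose the point $e_t$ at which the coefficients are evaluated, and charge for its distance from the state. Set
\[
\Psi_k(y):=\inf\ \Exp\int_0^\infty e^{-ct}\Bigl[h(e_t,u_t,v_t)+k\bigl(1\wedge|y+\I(F(e,a))_t-e_t|\bigr)\Bigr]dt,
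\]
the infimum being over predictable $\R^n$-valued $e$ and controls with $|v|\le r$, $R\equiv I$. The function $\Psi_k$ is $(k/c)$-Lipschitz, as is the cost of each fixed $(e,a)$. Using Euler schemes we see that $|\Psi_k|\le\|h\|_\infty/c$.

Fix a point $y_0$ and a constant control $a=(u,v,I)$, and let $\ell:=\I(F(y_0,a))$. Use $(y_0,a)$ up to time $t$. Then apply to the shifted noise a pair that is nearly optimal for a point near $y+\ell_t$, taken from a fixed countable net. This gives
\[
\Psi_k(y)\le\Exp\Bigl[\int_0^te^{-cs}\bigl(h(y_0,u,v)+k|y+\ell_s-y_0|\bigr)ds+e^{-ct}\Psi_k(y+\ell_t)\Bigr].
\]
Let $f:=\Psi_k*\phi$, where $\phi$ is a mollifier supported in the ball of radius $\eps$. Average the inequality against $\phi(y_0-y)\,dy$, apply It\^o's formula, divide by $t$ and let $t\downarrow0$. We obtain
\[
(cf-L^{u,v}f)(y_0)\le h(y_0,u,v)+k\eps .
\]
So $f-k\eps/c$ is feasible for the dual program. Letting $\eps\downarrow0$ gives $\Psi_k(x)\le\rho_r^*(x)$.

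Now take $(e^k,a^k)$ to be $1/k$-optimal for $\Psi_k(x)$, and put $G^k:=F(e^k,a^k)$. Then $\int1\wedge|Y^k-e^k|\,d\Q\le C/k$, and (ii) follows from the uniform continuity of $F$ and $h$.

(iii) The equality follows from (i) and (ii), and monotonicity is clear. If $r_k\downarrow r$, the proof of (ii) provides an approximating sequence with $|v^k|\le r_k$ and cost at most $\rho_{r_k}(x)+1/k$. Project $v^k$ onto the ball of radius $r$. Residuals and costs change by $o(1)$, so (i) gives $\rho_r(x)\le\lim\rho_{r_k}(x)$.
\end{proof}

\section{Steering and strong solutions}

The next lemma says that a good approximate solution can be followed closely by an arbitrarily better one, at the price of a small change of control. It holds for any filtration with respect to which $W$ is a Brownian motion and $N$ a Poisson random measure.

\begin{lemma}\label{steer}
Assume {\rm(A1)} and {\rm(A2)}. For $K>0$ and $\theta\in(0,1)$ there is $\eps_0(K,\theta)>0$ with the following property. Let $(G,a)$ satisfy $\|G\|\le K$, $|v|\le K$ and $\res(G,a)<\eps_0$. Then there are Euler schemes $(G',a')$ of arbitrarily small mesh such that $u'=u$,
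\[
\Prob\Bigl(\sup_{t\le1/\theta}|Y'_t-Y_t|>\theta\Bigr)\le\theta,
\]
and
\begin{enumerate}
\item[\rm(D)] $R'=R$ and $|v'-v|\le\theta$.
\end{enumerate}
Under {\rm(A3)}, the same is true with {\rm(D)} replaced by
\begin{enumerate}
\item[\rm(R)] $v'=v$ and $\Q(R'\neq R)\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a test function.} Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. For $\delta\in(0,1)$ let
\[
\psi(w):=\varphi(|w|),\qquad\varphi(s):=\int_0^s\vartheta(t/\delta)e^{-t}\,dt.
\]
Then $\psi$ is smooth, with bounded derivatives. Moreover $|D\psi|\le1$ and $|D^2\psi(w)|\le C/|w|$, with $C$ independent of $\delta$. Treating the cases $|H|\le|w|/2$ and $|H|>|w|/2$ separately, we get
\[
|\psi(w+H)-\psi(w)-\seq{H,D\psi(w)}|\le C\Bigl(\frac{|H|^2}{|w|}\wedge|H|\Bigr).
\]
By (A1) and (A2) there is thus a nondecreasing function $\omega$, \emph{independent of $\delta$}, with $\omega(0+)=0$ and
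\begin{equation}\label{sync}
\Lambda\psi\bigl(w,F(y+w,a)-F(y,a)\bigr)\le\omega(|w|)\qquad\text{for all }y,w,a.
\end{equation}

\emph{Step 2: the steering rule.} We define a control value $a'$ as a Borel function of $(y,w,a)$. If $|w|<\delta$, let $a'=a$. Suppose now that $|w|\geq\delta$, and put $\xi:=w/|w|$.

In case (D) let $a':=(u,v-\theta\xi,R)$. Replacing $F(y+w,a)$ by $F(y+w,a')$ lowers the left side of \eqref{sync} by $\theta e^{-|w|}$.

In case (R) write $\sigma=\sigma(y+w,u)$, and let $q$ be the unit vector in the direction of $\sigma^*(\sigma\sigma^*)^{-1}\xi$. Then $\sigma q=l\xi$, where $l=\seq{\xi,(\sigma\sigma^*)^{-1}\xi}^{-1/2}\geq\sqrt\lambda$. Let $a':=(u,v,(I-2qq^*)R)$. The common right factor $R$ plays no role in $\Lambda\psi$. Apart from it, the difference of the diffusion matrices changes from $\Sigma:=\sigma-\sigma(y,u)$ to $\Sigma-2l\xi q^*$. We have
\[
\Tr[\Sigma\Sigma^*D^2\psi(w)]=-e^{-|w|}|\Sigma^*\xi|^2+\frac{e^{-|w|}}{|w|}\,|(I-\xi\xi^*)\Sigma|^2 .
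\]
The last term is unchanged. If $|\Sigma|\le\sqrt\lambda/2$, then $|\Sigma^*\xi|^2$ grows by at least $4l^2-4l|\Sigma|\geq2\lambda$. So for small $|w|$ the left side of \eqref{sync} drops by at least $\lambda e^{-|w|}$.

In both cases there are therefore $\kappa>0$ and $s_0\in(0,\theta]$, independent of $\delta$, such that
\begin{equation}\label{gain}
\Lambda\psi\bigl(w,F(y+w,a')-F(y,a)\bigr)\le\omega(\delta)-\kappa\one_{\{|w|\geq\delta\}}\qquad\text{for }|w|\le s_0.
\end{equation}

\emph{Step 3: the scheme.} Let $\delta\le s_0/2$. We construct $Y'$ interval by interval, with $G'_t=F(Y'_{\bar t},a'_t)$. Here $Z:=Y'-Y$, and $a'_t$ is given by Step 2 at $(Y_{\bar t},Z_{\bar t},a_t)$. Let $\tau:=\inf\{t:|Z_t|\geq s_0\}$.

For fixed $\delta$, the function $\Lambda\psi(w,G)$ is Lipschitz in $(w,G)$ when $G$ ranges over a bounded set. So \eqref{gain} gives, for $0<t\le\tau$,
\[
\Lambda\psi(Z_t,G'_t-G_t)\le\omega(\delta)-\kappa\one_{\{|Z_{\bar t}|\geq\delta\}}+C_{\delta,K}\bigl(|Z_t-Z_{\bar t}|+\|G_t-F(Y_{\bar t},a_t)\|\bigr).
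\]
Choose $T\geq1/\theta$ with $e^{-cT}\le\theta/3$. On $\{\tau\le T\}$ we have $\psi(Z_\tau)\geq s_0/6$. It\^o's formula, \eqref{incr} and (A1) now yield
\[
\frac{s_0}6\Prob(\tau\le T)+\kappa\,\Exp\int_0^{T\wedge\tau}\one_{\{|Z_{\bar t}|\geq\delta\}}dt\le T\omega(\delta)+C_{\delta,K}\Bigl(\frac{e^{cT}}c\res(G,a)+o(1)\Bigr),
\]
where $o(1)\to0$ with the mesh. Choose first $\delta$, then $\eps_0$, so that for all small meshes the right side is less than $\frac\theta3\min\{s_0/6,\kappa/c\}$. Then $\Prob(\tau\le T)\le\theta/3$, and
\[
\Q(a'\neq a)\le e^{-cT}+\Prob(\tau\le T)+c\,\Exp\int_0^{T\wedge\tau}\one_{\{|Z_{\bar t}|\geq\delta\}}dt\le\theta.\qedhere
\]
\end{proof}

The new residual can be made as small as we wish while $\theta$ stays fixed. The lemma can therefore be iterated.

\begin{lemma}\label{exact}
Assume {\rm(A1)} and {\rm(A2)}, and let $(G^k,a^k)$ be an approximating sequence. For large $k$ there are controls $\hat a^k=(u^k,\hat v^k,\hat R^k)$ and corresponding strong solutions $X^k$ of \eqref{sde} such that $X^k-Y^k\to0$ locally uniformly in probability, and
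\begin{enumerate}
\item[\rm(D)] $\hat R^k=R^k$ and $\|\hat v^k-v^k\|_\infty\to0$.
\end{enumerate}
Under {\rm(A3)}, we may instead require
\begin{enumerate}
\item[\rm(R)] $\hat v^k=v^k$.
\end{enumerate}
In both cases $\J(X^k,\hat a^k)-\J(Y^k,a^k)\to0$.
\end{lemma}

\begin{proof}
Let $K_0$ bound all $\|G^k\|$ and $|v^k|$, and put $K:=K_0+1+\sup_{y,u}\|F(y,(u,0,I))\|$. Fix $\theta\in(0,1)$ and let $\theta_j:=2^{-j}\theta$. For large $k$, the pair $(G_0,a_0):=(G^k,a^k)$ has residual less than $\eps_0(K,\theta_1)$. Given $(G_{j-1},a_{j-1})$, apply Lemma \ref{steer} with $\theta_j$. Choose the mesh so that the resulting pair $(G_j,a_j)$ has residual less than $2^{-j}\wedge\eps_0(K,\theta_{j+1})$. The bound $K$ holds at every step.

By the Borel--Cantelli lemma, the states $Y_j$ converge almost surely, locally uniformly, to an adapted c\`adl\`ag process $X$. Moreover
\[
\Prob\Bigl(\sup_{t\le1/\theta}|X_t-Y^k_t|>\theta\Bigr)\le\theta.
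\]
In case (D), $v_j$ converges uniformly to a limit within $\theta$ of $v^k$. In case (R), $R_j$ is eventually constant $\Q$-almost everywhere. In either case $a_j$ converges to a control $\hat a$.

Since the residuals vanish, (A1) gives $G_j\to F(X_-,\hat a)$ in $\Q$-measure. By boundedness the convergence holds in $L^2(\Q;\Hil)$. Hence $X=x+\I(F(X_-,\hat a))$. Finally, let $\theta$ tend to zero slowly with $k$. The statement on costs follows from the uniform continuity of $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Take the sequence of Lemma \ref{approx}(ii) for the radius $r'$, and apply Lemma \ref{exact}(D). For large $k$ we have $\|\hat v^k\|_\infty<r$, so $V_r(x)\le\rho_{r'}(x)$. Thus $V_r(x)=\rho_r(x)$ at every $r>0$ where the monotone function $r\mapsto\rho_r(x)$ is left-continuous. The limit as $r\downarrow0$ follows from $\rho_r\le V_r\le\rho_0$ and right-continuity.

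(ii) Take the sequence of Lemma \ref{approx}(ii) for the radius $r$, and multiply $v^k$ by $1-1/k$. Residuals and costs change by $o(1)$. With $r_k:=(1-1/k)r$, Lemma \ref{exact}(R) gives
\[
\rho_{r_k}(x)\le V^\sharp_{r_k}(x)\le\rho_r(x)+o(1).
\]
Since $V^\sharp_r\le V^\sharp_{r_k}$, we get $V^\sharp_r(x)=\rho_r(x)$. The display also shows that $r\mapsto\rho_r(x)$ is left-continuous at every $r>0$. So $V_r(x)=\rho_r(x)$ by (i).
\end{proof}

\begin{remark}\label{feedback}
The solutions $X^*$ built in the proof of (i) have $\|v\|_\infty\le r-\theta$ for some $\theta>0$. Replace $v_t$ by the feedback
\[
v_t-\theta\,\frac{X_{t-}-X^*_{t-}}{|X_{t-}-X^*_{t-}|}\qquad(0/0:=0).
\]
Then $X^*$ is the only solution of the closed-loop equation, even on a larger filtration. Indeed, let $X$ be a solution, put $Z:=X-X^*$, and let $\tau$ be as in Step 3 above. The proof of \eqref{gain} gives $\Exp\psi(Z_{t\wedge\tau})\le t\,\omega(\delta)$. Letting $\delta\downarrow0$ we find $Z_{t\wedge\tau}=0$, so $Z\equiv0$.
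\end{remark}

\begin{proof}[Proof of Theorem \ref{filt}]
Let $\mathcal R$ be the set of $\Gil$-predictable $O(d)$-valued processes. It is complete for the $L^2(\Q)$ distance. For $R\in\mathcal R$, the process $W^R:=\int R\,dB$ is a $\Gil$-Brownian motion.

By a \emph{cylinder function} we mean a bounded continuous function of finitely many variables $X_s$, $B_s$ and $N(A\times(0,s])$, with $\nu(A)<\infty$. Choose cylinder functions $\Phi_i$, $i\geq1$, that are dense in $L^2(\mathcal G_\infty)$, and let
\[
\mathcal O_{ij}:=\bigl\{R\in\mathcal R:\ \|\Phi_i-\Exp[\Phi_i\mid W^R,N]\|_{L^2}<1/j\bigr\}.
\]
This set is open. Indeed, the norm in it is an infimum of distances from $\Phi_i$ to bounded continuous functions of finitely many values of $W^R$ and $N$, and each such distance is continuous in $R$.

We show that $\mathcal O_{ij}$ is dense. Let $R\in\mathcal R$ and $\eps>0$. Choose a matrix-valued step process $M=\sum_lM_l\one_{(t_l,t_{l+1}]}$, with $t_0=0$ and finitely many terms, such that $\|M-R\|_{L^2(\Q)}<\eps$ and the entries of $M_l$ are cylinder functions involving only times up to $t_l$.

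The process $X$ is an approximate solution with zero residual for the noise $(B,N)$. By Lemma \ref{steer}(R) there are Euler schemes $Y^k$, with $v=0$ and rotations $S^k$, such that $\Q(S^k\neq I)\to0$ and $Y^k\to X$ locally uniformly in probability. Put $B^k:=\int S^kdB$. Then $B^k\to B$ in the same sense, and $Y^k$ is the ordinary Euler scheme driven by $(B^k,N)$. Let $M^k$ and $\Phi_i^k$ be obtained from $M$ and $\Phi_i$ by substituting $(Y^k,B^k)$ for $(X,B)$. They converge to $M$ and $\Phi_i$ in $L^2$.

Let $\pi$ be a Borel nearest-point projection of the $d\times d$ matrices onto $O(d)$, and put $R^k:=\pi(M^k)S^k$. Since $|\pi(M^k)-R|\le2|M^k-R|$, we have $\limsup\|R^k-R\|_{L^2(\Q)}\le2\eps$. Moreover
\[
dB^k=\pi(M^k)^*\,dW^{R^k}.
\]
On $(t_l,t_{l+1}]$, the matrix $M^k$ is a function of $(B^k,N)$ restricted to $[0,t_l]$. By induction on $l$, the processes $B^k$ and $Y^k$ are functions of $(W^{R^k},N)$, and so is $\Phi_i^k$. Hence $R^k\in\mathcal O_{ij}$ for large $k$, which proves density.

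By Baire's theorem some $R$ lies in every $\mathcal O_{ij}$. For this $R$, the pair $(W^R,N)$ generates $\mathcal G_\infty$ up to null sets. Its increments after time $t$ are independent of $\mathcal G_t$, see \cite[Theorem II.6.3]{iw}. So every $\Phi\in L^2(\mathcal G_t)$ satisfies
\[
\Phi=\Exp[\Phi\mid W^R,N]=\Exp\bigl[\Phi\mid(W^R,N)|_{[0,t]}\bigr].
\]
This proves the first assertion. If $\nu=0$ and $d=n$, then $B=\int\sigma(X)^{-1}(dX-b(X)\,dt)$ is adapted to $X$, so $\Gil$ is the natural filtration of $X$.
\end{proof}

\section{Perturbation of the noise and counterexamples}

A functional of the noise changes little when the noise is slightly perturbed. We show that this is incompatible with the use of the rough coefficient $\varsigma(\cdot,1)$.

Extend the probability space by an independent copy $(\hat W,\hat N)$ of $(W,N)$, and attach independent marks, uniform on $[0,1]$, to the atoms of $N$ and $\hat N$. Let $\eps\in(0,1/2)$. Denote by $N^1$ and $N^2$ the atoms of $N$ and of $\hat N$, respectively, with mark at most $\eps$, and put $N^0:=N-N^1$. The pair
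\[
W':=\sqrt{1-\eps}\,W+\sqrt\eps\,\hat W,\qquad N':=N^0+N^2
\]
has the same law as $(W,N)$. In this section a prime on a functional of $(W,N)$ denotes the same functional of $(W',N')$. Unless stated otherwise, limits are taken as $\eps\downarrow0$.

For every bounded $\Fil$-predictable process $G$ with values in a separable Hilbert space,
\begin{equation}\label{stable}
G'\to G\quad\text{in }L^2(\Q).
\end{equation}
This is clear for step processes whose values are bounded continuous functions of finitely many values of the noise. It extends by density, since $G\mapsto G'$ is an isometry.

Now let $X=x+\I(G)$, where $G=(p,\Sigma,H)$ is bounded and $\Fil$-predictable, and suppose that
\begin{equation}\label{iso}
\Sigma_t\Sigma_t^*=s_t^2I\quad\text{for a scalar process }s\geq1.
\end{equation}
Put $Z:=X-X'$. By \eqref{stable}, $\Exp\sup_{t\le T}|Z_t|^2\to0$ for every $T$. The continuous martingale part of $Z$ has covariance density
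\begin{equation}\label{cov}
\Xi=(s^2+s'^2)I-\sqrt{1-\eps}\,(\Sigma\Sigma'^*+\Sigma'\Sigma^*)\ \geq\ \bigl((s-s')^2+\eps\bigr)I,
\end{equation}
and $\Xi\to0$ in $L^1(\Q)$. By \eqref{cov} and the occupation density formula, $Z\neq0$ holds $\Q$-almost everywhere. We may thus define the bounded process
\[
\Gamma_t:=\frac{|g(X_t)-g(X'_t)|}{|Z_t|^\alpha}.
\]
The next lemma expresses that $X$ moves much faster than $Z$, so that the pair cannot stay where $g$ happens to have small increments.

\begin{lemma}\label{average}
Assume \eqref{iso}. If $\Pi$ is an $\Fil$-predictable set and $\one_\Pi\Gamma\to0$ in $\Q$-measure, then $\Q(\Pi)=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a corrector.} For $k\geq0$ and $1/2\le2^k|w|\le2$, let
\[
P_k(y,w):=2^{k\alpha}\,[g(y)-g(y-w)]\sum_{m=1}^n\cos(2^ky_m).
\]
Then $|P_k|\le2n\,|g(y)-g(y-w)|/|w|^\alpha$. The mean of $P_k$ over a period in $y$ is
\[
\bar P_k(w)=\tfrac12\sum_m(1-\cos2^kw_m)\geq\tfrac1{24},
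\]
because $1-\cos t\geq t^2/3$ for $|t|\le2$.

The function $P_k-\bar P_k$ is a sum over $j\geq0$ of at most $4n^2$ terms of the form
\[
\tfrac14\,2^{(k-j)\alpha}\,e^{i\seq{\xi,y}}\bigl(1-e^{\pm i2^jw_l}\bigr).
\]
Here the frequency $\xi=\pm2^ke_m\pm2^je_l$ is nonzero, so $2^{j\vee k}/2\le|\xi|\le2\cdot2^{j\vee k}$. Divide each term by $-|\xi|^2$ and call the resulting real sum $Q_k$. Then $\Delta_yQ_k=P_k-\bar P_k$. The derivatives of $Q_k$ in $(y,w)$ of order $q\in\{0,1,2\}$ are bounded by
\[
C\sum_{j\geq0}2^{(k-j)\alpha}\,(1\wedge2^{j-k})\,2^{(q-2)(j\vee k)}\le C2^{(q-2)k},
\]
where we used $0<\alpha<1$.

Take a smooth $\zeta\geq0$, supported in $\{1/2\le|w|\le2\}$, with $\sum_{k\geq0}\zeta(2^kw)=1$ for $0<|w|\le1$. Put
\[
\chi_K(y,w):=\sum_{k=0}^K\zeta(2^kw)Q_k(y,w).
\]
Then $\chi_K\in\mathcal C^2_b$ and, with $C$ independent of $K$,
\begin{gather}
|D^q\chi_K(y,w)|\le C|w|^{2-q},\qquad q=0,1,2,\label{chi1}\\
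\Delta_y\chi_K(y,w)\le C\,\frac{|g(y)-g(y-w)|}{|w|^\alpha}-\frac1{24}\sum_{k=0}^K\zeta(2^kw).\label{chi2}
\end{gather}

\emph{Step 2: It\^o's formula.} The process $\chi_K(X,Z)$ has drift $\frac12s^2\Delta_y\chi_K(X,Z)+\mathcal E$, where
\[
|\mathcal E|\le C\Bigl(|Z|+|\Xi|^{1/2}+\eps+\|H-H'\|_{L^2(\nu)}+\int_E|H|^2\wedge(|Z||H|)\,d\nu\Bigr).
\]
This bound follows from \eqref{chi1}. The first-order terms contribute $|Z|$, and the remaining Brownian terms contribute $|\Xi|^{1/2}$. The jumps of $N^1$ and $N^2$ contribute $\eps$. At an atom of $N^0$, the pair $(X,Z)$ jumps by $(H,H-H')$. The first-order Taylor remainder for this jump differs from that for $(H,0)$ by at most $C(|H|+|H'|)|H-H'|$. The remainder for $(H,0)$ is at most $C\bigl(|H|^2\wedge(|Z||H|)\bigr)$.

The bound on $\mathcal E$ tends to zero in $L^1(\Q)$, and $|\chi_K(X,Z)|\le C|Z|^2$. So for $t_1<t_2$ and bounded $\mathcal F_{t_1}$-measurable $\Phi$,
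\[
\sup_K\Bigl|\Exp\Bigl[\Phi\int_{t_1}^{t_2}s_t^2\,\Delta_y\chi_K(X_t,Z_t)\,dt\Bigr]\Bigr|\to0.
\]
The integrand is bounded uniformly in $K$ and $\eps$. Linear combinations of the processes $\Phi\one_{(t_1,t_2]}$ approximate $ce^{-ct}\one_\Pi$ in $L^1(dt\otimes\Prob)$. Hence
\[
\sup_K\Bigl|\int_\Pi s^2\Delta_y\chi_K(X,Z)\,d\Q\Bigr|\to0.
\]
Insert \eqref{chi2} and let $K\to\infty$. Since $Z\neq0$ almost everywhere and $s\geq1$ is bounded,
\[
\tfrac1{24}\,\Q\bigl(\Pi\cap\{|Z|\le1\}\bigr)\le C\int_\Pi\Gamma\,d\Q+o(1).
\]
The left side tends to $\Q(\Pi)/24$, and the right side tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Conditions (A1) and (A3) are immediate. Lemma \ref{approx}(i), applied to Euler schemes with $u\equiv1$ and $v\equiv0$, gives $\rho_r=0$. The control $u\equiv0$, $v\equiv0$, $R\equiv I$ has a strong solution, of cost $1/c$.

It remains to show that every strong solution admitted in the relevant infimum has $u=0$ almost everywhere. In all three cases \eqref{iso} holds, and $\Q(u\neq u')\to0$ by \eqref{stable}. By Lemma \ref{average} with $\Pi=\{u=1\}$, it suffices to prove that
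\begin{equation}\label{goal}
\one_{\{u=u'=1\}}\Gamma\to0\quad\text{in $\Q$-measure}.
\end{equation}
Fix $T>0$ and let $\delta\in(0,1)$.

(a) Here $s=\varsigma(X,u)$. If $n=2$, let $\psi_\delta(w):=(\delta^2+|w|^2)^{1/2}-\delta$. If $n=1$, define $\psi_\delta$ by
\[
\psi_\delta(0)=\psi_\delta'(0)=0,\qquad\psi_\delta''(w)=(\delta^2+w^2)^{-\alpha}e^{-w^2}.
\]
In both cases $\psi_\delta$ is convex, and $\Delta\psi_\delta\geq\frac13(\delta^2+|w|^2)^{-\alpha}$ for $|w|\le1$. It is also Lipschitz uniformly in $\delta$, which for $n=1$ uses $\alpha<1/2$. Apply It\^o's formula, use \eqref{cov}, and let $\delta\downarrow0$. We get
\[
\Exp\int_0^T\frac{(s-s')^2}{|Z|^{2\alpha}}\one_{\{|Z|\le1\}}\,dt\le C\,\Exp\Bigl[|Z_T|+\int_0^T|v-v'|\,dt\Bigr]\to0.
\]
On $\{u=u'=1\}$ the quotient equals $\Gamma^2$, so \eqref{goal} follows.

This argument used only \eqref{iso}, and not the dimension of $W$. Suppose that a Brownian motion $W$ generated the natural filtration of the diffusion $dX=\varsigma(X,1)\,dB$. Martingale representation would give $X=x+\int\Sigma\,dW$ with $\Sigma\Sigma^*=\varsigma(X,1)^2I$. The argument would then apply with $u\equiv1$, a contradiction.

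(b) Here $s=1$. Put $A:=\varsigma(X,u)-\varsigma(X',u')$ and apply It\^o's formula to $(\delta^2+Z^2)^{1/2}$. By convexity the Brownian term and all jump remainders are nonnegative. We keep only the remainders coming from $N^0$, and let $\delta\downarrow0$ using Fatou's lemma. This gives
\[
2(1-\eps)\,\Exp\int_0^T\!\!\int_0^1\bigl(|A|z-|Z|\bigr)^+z^{-1-\beta}\,dz\,dt\le\Exp\Bigl[|Z_T|+\int_0^T|v-v'|\,dt\Bigr]\to0.
\]
Suppose that $u=u'=1$, so that $|A|=\Gamma|Z|^\alpha$. If $|A|\geq3|Z|$, restrict the inner integral to $2|Z|\le|A|z\le3|Z|$. It is then at least
\[
3^{-1-\beta}|A|^\beta|Z|^{1-\beta}=3^{-1-\beta}\,\Gamma^\beta,
\]
because $\alpha\beta=\beta-1$. If $|A|<3|Z|$, then $\Gamma\le3|Z|^{1-\alpha}$. This proves \eqref{goal}.

(c) Now $v=0$ and $\Sigma=sI$, with $s=\varsigma(X,u)$. So $Z$ is a martingale and $\Xi$ is a scalar multiple of the identity. In the plane, $\psi_\delta(w):=(\delta^2+|w|^2)^{1-\alpha}$ satisfies
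\[
\Delta\psi_\delta\geq4(1-\alpha)^2(\delta^2+|w|^2)^{-\alpha},\qquad\psi_\delta(w)-\psi_\delta(0)\le|w|^{2-2\alpha}.
\]
It\^o's formula and \eqref{cov} give, as $\delta\downarrow0$,
\begin{equation}\label{planar}
2(1-\alpha)^2\,\Exp\int_0^T\frac{(s-s')^2}{|Z|^{2\alpha}}\,dt\le\Exp\sup_{t\le T}|Z_t|^{2-2\alpha}\to0,
\end{equation}
and \eqref{goal} follows.
\end{proof}

For $1/2<\alpha<1$, the planar equation $dX=\varsigma(X,1)\,dB$ thus has no strong solution, although by Theorem \ref{filt} its solution generates a Brownian filtration.

\begin{remark}\label{except}
Without (A3), exceptional radii do occur in Theorem \ref{main}(i). Take example (c) with $\alpha>1/2$, and add a third coordinate without noise,
\[
dX^3_t=\bigl(1+(1\wedge|X^3_t|^{1/2})+v^3_t\bigr)\,dt.
\]
Let $h=1-u+(1\wedge|x_3|)$, $x=0$ and $r=1$. Conditions (A1) and (A2) hold. Euler schemes with $u\equiv1$ and $v\equiv(0,0,-1)$ show that $\rho_1(0)=0$.

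For a strong solution with $|v|\le1$ and $R\equiv I$, the process $X^3$ is nondecreasing. Let $\tau:=\inf\{t:X^3_t>0\}$. Before $\tau$ we must have $v=(0,0,-1)$ almost everywhere, so the first two coordinates have no drift. For these coordinates, \eqref{planar} holds with the integral stopped at $\tau\wedge\tau'$. Lemma \ref{average}, with $\Pi=\{u=1,\ t\le\tau\}$, then gives $u=0$ almost everywhere before $\tau$. After $\tau$ we have $X^3_t\geq1\wedge\frac14(t-\tau)^2$. Hence $h\geq1$ for almost all $t\notin(\tau,\tau+2)$, and $V_1(0)\geq e^{-2c}/c>\rho_1(0)$.
\end{remark}

\end{document}
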